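# Sharp Convergence Rates of the Sparse Direct Broyden Method for Sparse Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse direct Broyden method of Cao and Han is known to converge globally and superlinearly under the Li–Fukushima line search. We quantify this convergence. If the Jacobian is Lipschitz continuous and uniformly nonsingular on a level set, then $\|F(x_k)\|\le (C/\sqrt k)^k\|F(x_0)\|$ for all $k\ge1$, with an explicit $C$. The initial matrix may be any nonsingular matrix with the prescribed sparsity pattern. Whether the method is always faster than this depends on the pattern. Suppose that the pattern can be permuted to block triangular form with full diagonal blocks of size at most $p$, and that the undamped update is eventually used. Then the R-order is at least $2^{1/(2p)}$. For every other pattern that admits a nonsingular matrix, the first bound is attained up to the value of $C$ on a fixed linear system, with starting data depending on $k$. Each such pattern also admits a single run of R-order one, whose residual ratios have exact order $k^{-3/2}$. Both lower bounds apply to Schubert's method as well.

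**Keywords:** sparse nonlinear equations; quasi-Newton method; direct tangent condition; non-asymptotic superlinear convergence; R-order; lower bounds

**MSC:** 65K05; 65H10; 90C53

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with a sparse Jacobian $F'(x)$. A quasi-Newton method for the equation

$$F(x)=0 \tag{1}$$

computes

$$B_kd_k=-F(x_k),\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,$$

where $B_k$ approximates the Jacobian. Broyden's update [1] fills in the zeros of $B_k$. Schubert [2] avoided this by updating each row on its own support, and the local convergence of his method was analyzed by Broyden [3] and Marwil [4]. Line searches that make Broyden-like methods globally convergent are due to Griewank [5] and to Li and Fukushima [6].

Cao and Han [7] combined Schubert's update with the direct tangent condition $B_{k+1}s_k=F'(x_{k+1})s_k$ and the line search of [6]. Their main theorem states that the resulting *sparse direct Broyden method* converges globally and superlinearly if the Jacobian is Lipschitz continuous and nonsingular on a bounded level set. It gives no rate.

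More is known for dense updates. Gay [8] proved that Broyden's method solves linear systems in at most $2n$ steps and is locally $2n$-step quadratically convergent. O'Leary [9] explained the termination by a nested sequence of subspaces. Rates of the form $(C/\sqrt k)^k$ go back to Griewank [10], and Lin, Ye and Zhang [11] obtained them with explicit constants when $x_0$ and $B_0$ are sufficiently accurate. Faster local rates are available for methods that update along greedy or random directions [12,13]. Global non-asymptotic rates have been proved for BFGS methods in convex minimization [14–16] and for an online-learning quasi-Newton method for monotone equations [17]. To our knowledge, no global explicit rate was known for the method of [7]. Nor was it known for which patterns a sparse Broyden update retains the R-order above one given by Gay's theorem.

We address both questions. Under Assumption 1 below, which is implied by the assumptions of [7], we prove the following.

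**(a)** For every pattern, $\|F(x_k)\|\le(C/\sqrt k)^k\|F(x_0)\|$ for all $k\ge1$. The constant $C$ is explicit, as is a bound on the number of non-unit steps. Neither $x_0$ nor $B_0$ needs to be accurate (Theorem 1).

**(b)** If the pattern can be permuted to block triangular form with full diagonal blocks of size at most $p$, and the undamped update is eventually used, then the R-order is at least $2^{1/(2p)}$, whatever the value of $n$ (Theorem 2).

**(c)** For every other pattern that admits a nonsingular matrix, (a) is sharp up to the value of $C$ as a bound uniform in the starting data. There is also a single run of R-order one. Both examples are linear systems, and they exist already for $3\times3$ tridiagonal matrices (Theorem 3).

Section 2 describes the update and proves two lemmas about it. Section 3 states the algorithm and proves (a) and (b). Section 4 constructs the examples for (c), and Section 5 concludes.

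## 2. The Sparse Update and Its Basic Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. A *pattern* is a family of sets $P_1,\dots,P_n\subset\{1,\dots,n\}$. Let $V_i$ be the space of vectors supported in $P_i$, let $S_i$ be the orthogonal projector onto $V_i$, and put

$$V=\{A\in\mathbb R^{n\times n}:A^Te_i\in V_i,\ i=1,\dots,n\}.$$

Throughout, $F'(x)\in V$ for all $x$, and $B_0\in V$. We abbreviate

$$J_k=F'(x_k),\qquad E_k=B_k-J_k,\qquad f_k=\|F(x_k)\|.$$

Let $\Pi_k^i$ be the orthogonal projector onto the span of $S_is_k$, which is zero if $S_is_k=0$. For $M\in V$ we have $e_i^TMs_k=e_i^TMS_is_k$. Hence the update of [7], including the damping parameters of [7, Remark 1], can be written as

$$e_i^TB_{k+1}=e_i^TB_k+\theta_k^i\,e_i^T(J_{k+1}-B_k)\Pi_k^i,\qquad |\theta_k^i-1|\le\hat\theta<1. \tag{2}$$

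It keeps $B_k$ in $V$ and uses $J_{k+1}$ only through the product $J_{k+1}s_k$. We call it *undamped* if all $\theta_k^i=1$. Subtracting $e_i^TJ_{k+1}$ gives

$$e_i^TE_{k+1}=e_i^T(E_k+J_k-J_{k+1})(I-\theta_k^i\Pi_k^i). \tag{3}$$

Define

$$\omega=(1-\hat\theta^2)^{1/2},\qquad \delta_k=\Big(\sum_{i=1}^n\|e_i^TE_k\Pi_k^i\|^2\Big)^{1/2}.$$

Then $\delta_k\le\|E_k\|_F$, and

$$|e_i^TE_ks_k|=\|e_i^TE_k\Pi_k^i\|\,\|S_is_k\|,\qquad \|E_ks_k\|\le\delta_k\|s_k\|. \tag{4}$$

**Definition 1.** A pattern is *block complete* if, after independent permutations of the rows and the columns, there is a partition of $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_{\bar b}$ such that

$$I_b\subset P_i\subset I_1\cup\dots\cup I_b\qquad\text{for all } i\in I_b.$$

Full patterns are block complete, and so are triangular patterns that contain the diagonal. The tridiagonal pattern with $n\ge3$ is not, because it is not full and any $t$ of its rows, $1\le t<n$, meet more than $t$ columns.

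A sequence $x_k\to x^*$ has *R-order at least* $\varrho>1$ if $\|x_k-x^*\|\le K\exp(-c\varrho^k)$ for some $K,c>0$. It has *R-order one* if this fails for every $\varrho>1$.

The first lemma is a form of the bounded deterioration estimates in [6,7,18].

**Lemma 1.** *For every $k$,*

$$\Big(\|E_k\|_F^2+\omega^2\sum_{j<k}\delta_j^2\Big)^{1/2}\le\|E_0\|_F+\sum_{j<k}\|J_{j+1}-J_j\|_F. \tag{5}$$

**Proof.** For a row vector $v$ and an orthogonal projector $\Pi$,

$$\|v(I-\theta\Pi)\|^2=\|v\|^2-\theta(2-\theta)\|v\Pi\|^2,$$

and $\theta(2-\theta)\ge\omega^2$ when $|\theta-1|\le\hat\theta$. Let $\tilde E_k$ have the rows $e_i^TE_k(I-\theta_k^i\Pi_k^i)$. This identity and (3) give

$$\|\tilde E_k\|_F^2+\omega^2\delta_k^2\le\|E_k\|_F^2,\qquad \|E_{k+1}\|_F\le\|\tilde E_k\|_F+\|J_{k+1}-J_k\|_F.$$

By the triangle inequality in $\mathbb R^2$, the left side of (5) increases by at most $\|J_{k+1}-J_k\|_F$ when $k$ is replaced by $k+1$. □

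The second lemma is a perturbed version of Gay's termination theorem. Its proof adapts the nested subspaces of O'Leary [9]. It requires no bound on the inverses of the quasi-Newton matrices, which matters because no such bound is available in the global setting.

**Lemma 2.** *Let $H_0,\dots,H_{2m}\in\mathbb R^{m\times m}$ satisfy $\|H_j\|\le K$, and let $v_0,\dots,v_{2m}\in\mathbb R^m$ be nonzero vectors with nonincreasing norms. Suppose that, for $0\le j<2m$,*

$$\Big\|H_{j+1}-H_j\Big(I-\frac{v_jv_j^T}{\|v_j\|^2}\Big)\Big\|\le\frac{\xi}{\|v_j\|}, \tag{6}$$

$$\|(I+H_{j+1})v_{j+1}-H_jv_j\|\le\xi. \tag{7}$$

*Then $\|v_{2m}\|\le K'\xi$, where $K'$ depends only on $m$ and $K$.*

**Proof.** All implied constants depend only on $m$ and $K$. For $l=0,\dots,m$ we construct a subspace $W_l$ of dimension $m-l$ such that

$$\operatorname{dist}(v_j,W_l)=O(\xi)\qquad(2l\le j\le2m). \tag{8}$$

The case $l=m$ is the assertion. Take $W_0=\mathbb R^m$. Suppose that $W_l$ is given with $l<m$, and let $Q$ be the orthogonal projector onto it.

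By (6), $\|H_{2l+1}v_{2l}\|\le\xi$, so (8) gives $QH_{2l+1}Qv_{2l}=O(\xi)$. Let $\varsigma$ be the smallest singular value of $QH_{2l+1}Q$ as an operator on $W_l$. Then $\varsigma\|Qv_{2l}\|=O(\xi)$. Since $\varsigma\le K$, another use of (8) gives $\varsigma\|v_{2l}\|=O(\xi)$. A corresponding unit left singular vector $w\in W_l$ therefore satisfies

$$\|w^TH_jQ\|=O(\xi/\|v_{j-1}\|) \tag{9}$$

for $j=2l+1$.

Whenever (9) holds for some $j\in[2l+1,2m]$, we have

$$|w^TH_jv_j|\le\|w^TH_jQ\|\,\|v_j\|+K\|(I-Q)v_j\|=O(\xi). \tag{10}$$

If also $j<2m$, then (6) yields

$$\|w^TH_{j+1}Q\|\le\|w^TH_jQ\|+\frac{|w^TH_jv_j|+\xi}{\|v_j\|}=O(\xi/\|v_j\|).$$

By induction, (9) and (10) hold for $2l+1\le j\le2m$. Now (7) and (10) give $w^Tv_j=O(\xi)$ for $2l+2\le j\le2m$. Thus $W_{l+1}=W_l\cap w^\perp$ satisfies (8). □

## 3. Algorithm and Global Convergence Rates

We analyze the algorithm of [7] with stopping tolerance zero.

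**Algorithm 1** (Sparse direct Broyden method).

- **Step 0.** Choose $\sigma_1,\sigma_2>0$, $\rho,r\in(0,1)$, $\hat\theta\in[0,1)$, and positive numbers $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$. Choose $x_0$ and a nonsingular $B_0\in V$. Set $k=0$.
- **Step 1.** If $F(x_k)=0$, stop. Otherwise solve $B_kd_k=-F(x_k)$.
- **Step 2.** Set $\alpha_k=1$ if
$$\|F(x_k+d_k)\|\le\rho f_k-\sigma_1\|d_k\|^2. \tag{11}$$
Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with
$$\|F(x_k+\alpha d_k)\|\le(1+\eta_k)f_k-\sigma_2\|\alpha d_k\|^2. \tag{12}$$
- **Step 3.** Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Compute a nonsingular $B_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

**Remark 1.** Step 2 is finite because $\eta_kf_k>0$. If $\hat\theta>0$, Step 3 is always possible. Indeed, when the rows are updated one at a time, the determinant is affine in $\theta_k^i$ and nonzero at $\theta_k^i=0$, so at most one value is excluded. Undamped runs are covered whenever their matrices are nonsingular. If the algorithm stops, the estimates below refer to the iterations performed. Asymptotic statements refer to infinite runs.

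Put $\bar f=e^\eta f_0$ and $\Omega=\{x:\|F(x)\|\le\bar f\}$.

**Assumption 1.** *There are $L\ge0$ and $\mu>0$ such that, for all $x,y\in\Omega$ and $v\in\mathbb R^n$,*

$$\|F'(x)-F'(y)\|_F\le L\|x-y\|,\qquad\|F'(x)v\|\ge\mu\|v\|.$$

By compactness, the assumptions of [7] imply Assumption 1. Here $\Omega$ need not be bounded or convex. Set

$$\sigma=\min\{\sigma_1,\sigma_2\},\qquad\bar\sigma=\max\{\sigma_1,\sigma_2\},\qquad\bar\delta=\frac{\rho\mu}4,\qquad\tau=\frac{\rho\mu}{2L+4\bar\sigma}.$$

We first record the basic property of the line search, which is essentially in [6].

**Lemma 3.** *We have $f_k<\bar f$ for all $k$. The numbers $g_k=(1+\eta_k)f_k-f_{k+1}$ satisfy*

$$g_k\ge\sigma\|s_k\|^2,\qquad\sum_kg_k\le\bar f.$$

**Proof.** Either of (11) and (12) gives $g_k\ge\sigma\|s_k\|^2$. Hence $f_k\le f_0\prod_{j<k}(1+\eta_j)<\bar f$. Let $\varpi_k=\prod_{j\ge k}(1+\eta_j)\in[1,e^\eta]$. Then $g_k\le\varpi_{k+1}g_k=\varpi_kf_k-\varpi_{k+1}f_{k+1}$, and the sum telescopes. □

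Call iteration $k$

- *bad* if $\delta_k>\bar\delta$;
- *long* if $\delta_k\le\bar\delta$ and $\|d_k\|>\tau$;
- *regular* if $\delta_k\le\bar\delta$ and $\|d_k\|\le\tau$.

**Lemma 4.** *Let Assumption 1 hold. An iteration that is not bad satisfies*

$$\|d_k\|\le\frac{4f_k}{3\mu},\qquad\|s_k\|\le\frac{g_k}{\sigma r\tau}. \tag{13}$$

*A long iteration has $\|s_k\|>r\tau$. A regular iteration satisfies (11), and*

$$\frac{f_{k+1}}{f_k}\le\frac{4\delta_k+2L\|s_k\|}{3\mu}. \tag{14}$$

**Proof.** Let $\delta_k\le\bar\delta$. We have $J_kd_k=-F(x_k)-E_kd_k$, and $\|E_kd_k\|\le\delta_k\|d_k\|$ by (4). Thus $\mu\|d_k\|\le f_k+\mu\|d_k\|/4$, which is the first part of (13).

Let $0\le\alpha\le\min\{1,\tau/\|d_k\|\}$. If the segment from $x_k$ to $x_k+\alpha d_k$ lies in $\Omega$, Taylor's formula gives

$$\|F(x_k+\alpha d_k)\|\le(1-\alpha)f_k+\alpha\delta_k\|d_k\|+\tfrac L2\alpha^2\|d_k\|^2. \tag{15}$$

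Since $(L/2+\bar\sigma)\tau=\rho\mu/4$, it follows that

$$\|F(x_k+\alpha d_k)\|+\bar\sigma\|\alpha d_k\|^2\le\big(1-\alpha+\tfrac23\rho\alpha\big)f_k. \tag{16}$$

The segment does lie in $\Omega$. Otherwise (16), applied at its first point with $\|F\|=\bar f$, would give $\bar f\le f_k$, contrary to Lemma 3.

For a regular iteration we may take $\alpha=1$. Then (16) gives (11), and (15) gives (14). Moreover, $g_k\ge f_k/3\ge\mu\|s_k\|/4\ge\sigma r\tau\|s_k\|$.

For a long iteration, either $\alpha_k=1$ or the value $\alpha_k/r$ violates (12). In the latter case (16) forces $\alpha_k\|d_k\|/r>\tau$. In both cases $\|s_k\|>r\tau$, and so $g_k\ge\sigma\|s_k\|^2\ge\sigma r\tau\|s_k\|$. □

The proofs in [6,7] pass to a subsequence along which $\delta_k\to0$. We replace that step by an explicit count of the bad iterations. Define

$$\ell_0=\frac{\bar f}{\sigma r\tau},\qquad c_1=\frac{\|E_0\|_F+L\ell_0}{\omega\bar\delta},\qquad c_2=\frac L{\omega\bar\delta},\qquad N=(1+4c_1^2)\exp\Big(1+\frac{36c_2^2\bar f}\sigma\Big),$$

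$$\ell=\ell_0+\sqrt{N\bar f/\sigma},\qquad\Delta=\frac{\|E_0\|_F+L\ell}\omega.$$

**Lemma 5.** *Under Assumption 1 there are at most $N$ bad iterations. Moreover,*

$$\sum_k\|s_k\|\le\ell,\qquad\sum_k\delta_k^2\le\Delta^2,\qquad\sup_k\|E_k\|_F\le\Delta.$$

**Proof.** By Lemmas 3 and 4, the steps that are not bad have total length at most $\ell_0$. Let $t_1,t_2,\dots$ be the lengths of the bad steps in order of occurrence. Then $\sum_it_i^2\le\bar f/\sigma$. Applying Lemma 1 just after the $m$th bad iteration gives

$$\sqrt m\le c_1+c_2\sum_{i\le m}t_i.$$

Let $m_0=\lfloor4c_1^2\rfloor+1$, so that $m_0\le N$. Suppose that at least $M\ge m_0$ bad iterations occur. For $m_0\le m\le M$ we have $\sqrt m/2\le c_2\sum_{i\le m}t_i$. Multiply by $m^{-3/2}$, sum over $m$, and use $\sum_{m\ge j}m^{-3/2}\le3j^{-1/2}$. With $\Sigma=\sum_{m=m_0}^M1/m$, the Cauchy–Schwarz inequality yields

$$\frac\Sigma2\le3c_2\sum_{i=1}^M\frac{t_i}{\sqrt{\max\{i,m_0\}}}\le3c_2\sqrt{\bar f/\sigma}\,\sqrt{1+\Sigma}.$$

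Thus $\Sigma^2\le\Lambda(1+\Sigma)$ with $\Lambda=36c_2^2\bar f/\sigma$, which implies $\Sigma\le1+\Lambda$. Since $\Sigma\ge\log(M/m_0)$, we obtain $M\le N$.

The bad steps therefore have total length at most $\sqrt{N\bar f/\sigma}$, which proves $\sum_k\|s_k\|\le\ell$. The other two bounds follow from Lemma 1. □

**Theorem 1.** *Let Assumption 1 hold, and put*

$$N_1=N+\frac{\bar f}{\sigma r^2\tau^2},\qquad C=(1+\eta)\sqrt{N_1}+\frac{4\Delta+2L\ell}{3\mu}.$$

*Then Algorithm 1 accepts the unit step by (11) in all but at most $N_1$ iterations, and*

$$\sum_k\Big(\frac{f_{k+1}}{f_k}\Big)^2\le C^2,\qquad\|F(x_k)\|\le\Big(\frac C{\sqrt k}\Big)^k\|F(x_0)\|\quad(k\ge1). \tag{17}$$

*If the run is infinite, $x_k$ converges Q-superlinearly to a solution $x^*$ of (1).*

**Proof.** A long iteration has $g_k\ge\sigma r^2\tau^2$. By Lemmas 3 and 5, at most $N_1$ iterations are therefore not regular, and each of them has $f_{k+1}/f_k\le1+\eta$. For the regular iterations we use (14). The triangle inequality in $\ell^2$ and Lemma 5 give the first part of (17). The arithmetic–geometric mean inequality, used as in [10,11], gives

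$$\frac{f_k}{f_0}=\prod_{j<k}\frac{f_{j+1}}{f_j}\le\Big(\frac{C^2}k\Big)^{k/2}.$$

Since $\sum_k\|s_k\|<\infty$, the iterates converge to some $x^*\in\Omega$, and $F(x^*)=0$ by (17). As $F'(x^*)$ is nonsingular, $f_k$ and $\|x_k-x^*\|$ are comparable for large $k$. Hence $f_{k+1}/f_k\to0$ gives Q-superlinear convergence. □

The dimension and the pattern do not appear in the formula for $C$. For block complete patterns, the asymptotic rate is much better than (17).

**Theorem 2.** *Let Assumption 1 hold, and let the pattern be block complete with blocks of size at most $p$. Consider an infinite run of Algorithm 1 in which the update is undamped for all large $k$. Then there are $K,c>0$, depending on the run, such that*

$$\|x_k-x^*\|\le K\exp\big(-c\,2^{k/(2p)}\big)\qquad\text{for all }k.$$

**Proof.** The algorithm is invariant under permutations of the equations and of the variables, so we may use the ordering of Definition 1. Let $T_b$ be the projector onto the coordinates in $I_1\cup\dots\cup I_b$, and put $u_k^b=\|T_bs_k\|$ and $u_k^0=0$. Note that $T_bM=T_bMT_b$ for $M\in V$.

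We consider only $k$ so large that all later steps are unit steps, all later updates are undamped, and all later iterates lie in a ball centered at $x^*$ and contained in $\Omega$. Implied constants do not depend on $k$. The matrices $J_k$ are bounded, and so are the $E_k$ by Lemma 5.

*Monotonicity of the partial steps.* The map $T_bF$ depends only on $T_bx$. Replacing $x$ by $x^*+T_b(x-x^*)$, and likewise $y$, we find for $x,y$ in the ball that

$$\|T_b(F'(x)-F'(y))\|_F\le L\|T_b(x-y)\|. \tag{18}$$

Taylor's formula and the equations $B_js_j=-F(x_j)$ for $j=k,k+1$ then give

$$\big\|T_b\big[(J_{k+1}+E_{k+1})s_{k+1}-E_ks_k\big]\big\|\le\tfrac L2(u_k^b)^2. \tag{19}$$

By (4), $\|T_bE_ks_k\|\le\delta_ku_k^b$. Since $J_k^{-1}$ is block lower triangular, $T_bv=T_bJ_k^{-1}T_bJ_kv$, and hence $\|T_bJ_kv\|\ge\mu\|T_bv\|$ for all $v$. Therefore (19) implies

$$(\mu-\delta_{k+1})u_{k+1}^b\le\big(\delta_k+\tfrac L2u_k^b\big)u_k^b.$$

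As $\delta_k\to0$ and $s_k\to0$, for all large $k$ and all $b$ we have

$$u_{k+1}^b\le\tfrac12u_k^b. \tag{20}$$

*A $2p$-step estimate.* We claim that there is $K_1\ge1$ such that, for all large $k$ and all $b$,

$$u_{k+2p}^b\le K_1\big[(u_k^b)^2+u_k^{b-1}\big]. \tag{21}$$

Let $\xi$ denote the bracket and let $m=|I_b|$. For $0\le j\le2m$, let $v_j\in\mathbb R^m$ be the part of $s_{k+j}$ in $I_b$. If $\|v_j\|\le u_{k+j}^{b-1}$ for some such $j$, then (20) gives $u_{k+2p}^b\le u_{k+j}^b\le2u_k^{b-1}$, which suffices. Otherwise

$$0<\|v_j\|\le u_{k+j}^b\le2\|v_j\|\qquad(0\le j\le2m),$$

and the norms $\|v_j\|$ are nonincreasing by (20).

Let $\hat J$ and $\hat E_j$ be the diagonal blocks of $J_k$ and $E_{k+j}$ indexed by $I_b$. Then $\|\hat J^{-1}\|\le1/\mu$, because $\hat J^{-1}$ is a diagonal block of $J_k^{-1}$.

For $i\in I_b$ we have $I_b\subset P_i$. Thus $S_is_{k+j}$ consists of $v_j$ and an orthogonal part of norm at most $u_k^{b-1}$. Consequently, $\Pi_{k+j}^i$ differs by at most $u_k^{b-1}/\|v_j\|$ from the projector onto $v_j$, padded with zeros. Also, by (18),

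$$\|e_i^T(J_{k+j}-J_{k+j+1})\|\le Lu_{k+j}^b\le L(u_k^b)^2/\|v_j\|.$$

So (3) gives

$$\hat E_{j+1}=\hat E_j\Big(I-\frac{v_jv_j^T}{\|v_j\|^2}\Big)+O\Big(\frac\xi{\|v_j\|}\Big).$$

Next, take the rows $I_b$ of (19) at index $k+j$. The columns of the earlier blocks contribute $O(u_k^{b-1})$. By (18) and (20), replacing $J_{k+j+1}$ by $J_k$ costs $O((u_k^b)^2)$. Hence

$$(\hat J+\hat E_{j+1})v_{j+1}-\hat E_jv_j=O(\xi).$$

Lemma 2 now applies to $H_j=\hat J^{-1}\hat E_j$, with a constant multiple of $\xi$. It gives $u_{k+2p}^b\le2\|v_{2m}\|=O(\xi)$, which proves (21).

*Solution of the recurrence.* Let $a_b=(2K_1)^{b-\bar b-1}$. For $1\le b\le\bar b$ we have $K_1a_b^2\le a_b/2$ and $K_1a_{b-1}=a_b/2$. Choose $k_1$ so large that (20) and (21) hold for $k\ge k_1$, and that

$$u_{k_1+2pl}^b\le a_b\exp(-2^{l-b})\qquad(1\le b\le\bar b)$$

holds for $l=0$. By (21) and induction, it holds for all $l\ge0$. Finally, $u_k^{\bar b}=\|s_k\|$, and (20) shows that $\|s_k\|$ decreases and $\|x_k-x^*\|\le2\|s_k\|$ for $k\ge k_1$. The theorem follows. □

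## 4. Worst-Case Examples

In this section $V$ contains a nonsingular matrix and the pattern is not block complete. The line search parameters are arbitrary but fixed, and all updates are undamped. We construct slow runs for linear maps $F(x)=Ax$.

Permute the pattern to block lower triangular form with square diagonal blocks and with as many blocks as possible. This is the Dulmage–Mendelsohn form [19]. Every diagonal block admits a nonsingular matrix, and at least one of them is not full.

It suffices to work in that block. Indeed, take $A$ block diagonal and nonsingular, with $x_0$ and $B_0-A$ supported in the chosen block. By induction, all $x_k$ and $B_k-A$ are supported there. We may therefore assume that there is only one block. Since it cannot be split further,

$$\Big|\bigcup_{i\in U}P_i\Big|\ge|U|+1\qquad\text{whenever }1\le|U|<n. \tag{22}$$

The block is not full, so $n\ge3$ and the sets $P_i$ are not all equal. Number the rows so that there is an index $j_0\in P_1\setminus P_2$.

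The examples exploit the fact that rows 1 and 2 are updated by projections in different inner products. The next lemma puts these inner products in a normal form.

**Lemma 6.** *There are a matrix $A'\in\mathbb R^{(n-2)\times n}$ with rows in $V_3,\dots,V_n$, an isomorphism $Z:\mathbb R^2\to\ker A'$, and $\nu\in(0,1)$ such that $\|S_1Zz\|^2$ and $\|S_2Zz\|^2$ are positive multiples of*

$$q_+(z)=z_1^2+2\nu z_1z_2+z_2^2\qquad\text{and}\qquad q_-(z)=z_1^2-2\nu z_1z_2+z_2^2,$$

*respectively.*

**Proof.** Hall's theorem [20] states that a finite family of sets has distinct representatives if every subfamily has a union at least as large as its number of members. By (22), it applies to each of the families

$$(P_1,P_1,P_3,\dots,P_n),\qquad(P_2,P_2,P_3,\dots,P_n),\qquad(\{j_0\},P_1,P_3,\dots,P_n).$$

For each family, let $j,j'$ represent the first two sets. The minor of $A'$ obtained by deleting the columns $j,j'$ is then a nonzero polynomial in the permitted entries. Choose $A'$ so that all three minors are nonzero.

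For each of the three pairs, $x\mapsto(x_j,x_{j'})$ is an isomorphism from $\ker A'$ onto $\mathbb R^2$. Hence the forms $Q_i(x)=\|S_ix\|^2$, $i=1,2$, are positive definite on $\ker A'$, and the form $x_{j_0}^2$ has rank one there.

If $Q_1$ and $Q_2$ are proportional, divide column $j_0$ of $A'$ by two. This doubles coordinate $j_0$ of the kernel vectors. It leaves $Q_2$ unchanged and replaces $Q_1$ by $Q_1+3x_{j_0}^2$, so the forms are no longer proportional.

Scale the two forms to have equal determinants, and choose a basis in which their mean is the identity. Their matrices are then $I\pm M$ with $M\ne0$, and equality of the determinants gives $\operatorname{tr}M=0$. After a rotation, $M$ has zero diagonal and off-diagonal entry $\nu>0$. Positive definiteness gives $\nu<1$. □

For $i=1,2$ the map $S_iZ$ is injective. Every linear functional on $\mathbb R^2$ therefore has the form $z\mapsto v^TZz$ with $v\in V_i$, and we fix a linear choice of $v$.

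For $\chi\in\{1,-1\}$, put $\kappa=\chi\nu$. Let $A=A_\chi\in V$ have last rows $A'$ and first two rows determined by

$$e_1^TAZz=z_1+\kappa z_2,\qquad e_2^TAZz=z_1-\kappa z_2.$$

This matrix is nonsingular. Below, upper signs refer to row 1 and lower signs to row 2.

We say that iteration $k$ has *state* $(h,\beta,t,D,G)$ if rows $3,\dots,n$ of $E_k=B_k-A$ vanish and, with $\gamma=t+G$,

$$d_k=hZ\binom1t\ne0,\qquad e_i^TE_kZz=\beta(1\pm\kappa\gamma)\big(z_2-(t-D)z_1\big)\quad(i=1,2). \tag{23}$$

Any state with $h\neq0$, $\beta>0$ and $|t|,|D|,|G|\le1$ can be realized at $k=0$. To do so, define $B_0$ by (23) and put $x_0=-hA^{-1}B_0Z(1,t)^T$. Then $\|E_0\|_F\le K_0\beta$ for a fixed constant $K_0$.

Assumption 1 holds with $L=0$ and $\mu=\|A^{-1}\|^{-1}$. We always choose the initial $\beta$ and $|h|$ so small that

$$\|E_0\|_F\le\bar\delta,\qquad f_0\le3\mu\tau/4. \tag{24}$$

Lemma 1 then gives $\delta_k\le\|E_k\|_F\le\bar\delta<\mu/4$. Thus $B_k$ and $B_k^{-1}$ are uniformly bounded. By Lemma 4 and induction, all iterations are regular, so all steps are unit steps. Moreover, $f_k=\|B_kd_k\|$ is comparable to $|h_k|$, with fixed constants, as long as $|t_k|\le1$.

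**Lemma 7.** *Let (24) hold. Suppose that an iteration has state $(h,\beta,t,D,G)$ with $0<\beta\le1$, $D\ne0$, and $\zeta=\max\{|t|,|D|,|G|\}$ sufficiently small. Then the next iteration has the state*

$$\beta'=\beta(1-D\psi),\quad D'=\frac G{1+\beta'\Gamma},\quad G'=\Gamma(1+\beta'D'),\quad t'=t+D',\quad h'=\frac{h\beta D}{1+\beta'D'}. \tag{25}$$

*Here $\psi$ and $\Gamma$ are continuous functions of $(t,D,G)$ with*

$$\psi=O(\zeta),\qquad\Gamma=-\chi D\Big[1-3(1-\nu^2)t^2+O\big(t^4+\zeta|D|+\zeta|G|\big)\Big]. \tag{26}$$

*The implied constants and the smallness threshold depend only on $\nu$.*

**Proof.** Let $u=(1,t)^T$ and $c_\pm=\beta(1\pm\kappa\gamma)$, and let $\langle\cdot,\cdot\rangle_\pm$ be the inner products of $q_\pm$. By (3) and Lemma 6, the updated functionals $e_i^TE_{k+1}Zz$ are

$$c_\pm\big(z_2-(t-D)z_1\big)-c_\pm D\,\frac{\langle u,z\rangle_\pm}{q_\pm(u)}.$$

They vanish at $z=u$, so they have the form $c_\pm'(z_2-tz_1)$. Evaluation at $z=(0,1)^T$ gives

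$$c'_\pm=c_\pm(1-D\pi_\pm),\qquad\pi_\pm=\frac{t\pm\nu}{1\pm2\nu t+t^2}.$$

The other rows of the error remain zero.

Write $c'_\pm=\beta'(1\pm\kappa\gamma')$. Averaging the two equations gives $\beta'=\beta(1-D\psi)$, where

$$\psi=\tfrac12\big[(1+\kappa\gamma)\pi_++(1-\kappa\gamma)\pi_-\big]=O(\zeta).$$

Computing $c'_+(1-\kappa\gamma)-c'_-(1+\kappa\gamma)$ from both expressions for $c'_\pm$ gives

$$2\kappa\beta'(\gamma'-\gamma)=-\beta D(1-\nu^2\gamma^2)(\pi_+-\pi_-).$$

Since $\pi_+-\pi_-=2\nu(1-t^2)/[(1+t^2)^2-4\nu^2t^2]$, we obtain

$$\Gamma:=\gamma'-\gamma=-\chi D\,\frac{(1-\nu^2\gamma^2)(1-t^2)}{[(1+t^2)^2-4\nu^2t^2]\,(1-D\psi)}.$$

Expanding, with $\gamma^2=t^2+O(\zeta|G|)$, proves (26).

The new residual is $F(x_{k+1})=-E_ks_k$. Its first two components are $-hDc_\pm\neq0$, and the others vanish. Hence $h'Z(1,t+D')^T$ is the next direction provided that

$$h'\big[1\pm\kappa(t+D')+\beta'D'(1\pm\kappa\gamma')\big]=h\beta D(1\pm\kappa\gamma).$$

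These two equations hold if $h'(1+\beta'D')=h\beta D$ and $D'(1+\beta'\Gamma)=G$. Finally,

$$G'=\gamma'-t'=\Gamma+G-D'=\Gamma(1+\beta'D').$$

This proves (25). □

**Theorem 3.** *Suppose that $V$ contains a nonsingular matrix and that the pattern is not block complete. Then there are nonsingular $A_1,A_{-1}\in V$ and constants $a_0,c,c'>0$ such that the following hold for the undamped Algorithm 1 and every $a\in(0,a_0]$.*

*(i) Let $F(x)=A_1x$. For every $k\ge1$ there are $x_0\ne0$ and $B_0\in V$ with $\|B_0-A_1\|_F\le a$ such that*

$$\Big(\frac{ca}{\sqrt k}\Big)^k\le\frac{\|F(x_k)\|}{\|F(x_0)\|}\le\Big(\frac{c'a}{\sqrt k}\Big)^k.$$

*(ii) Let $F(x)=A_{-1}x$. There are $x_0\ne0$ and $B_0\in V$ with $\|B_0-A_{-1}\|_F\le a$ such that the run is infinite and*

$$\frac{ca}{(k+1)^{3/2}}\le\frac{\|F(x_{k+1})\|}{\|F(x_k)\|}\le\frac{c'a}{(k+1)^{3/2}}\qquad\text{for all }k\ge0.$$

*In both cases all steps are unit steps, and $x_0$ can be taken arbitrarily close to the solution.*

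**Proof.** Take $\beta_0=a/K_0$, where $a_0$ is so small that $\beta_0\le1/4$ and $a\le\bar\delta$. Take any $h_0\ne0$ small enough for (24). All constants below are independent of $a$ and $h_0$.

(i) Let $\chi=1$. By (14) and Lemma 1, $\sum_j(f_{j+1}/f_j)^2\le(4a/(3\mu))^2$. The upper bound follows as in Theorem 1.

For the lower bound, let $\zeta>0$ be small and consider the box

$$|t|\le\frac\zeta2,\qquad|D-\zeta|\le\frac\zeta2,\qquad|G-\zeta|\le\frac\zeta2,\qquad\frac{\beta_0}2\le\beta\le2\beta_0. \tag{27}$$

Whenever $t,D,G=O(\zeta)$, $D\neq0$ and $0<\beta\le1$, Lemma 7 gives

$$D'=G+X+O(\zeta^3),\qquad G'=-D-X+O(\zeta^3),\qquad\beta'=\beta(1+O(\zeta^2)),$$

where $X=\beta DG$. In particular, $X'=-X+O(\zeta^3)$. Starting in the box, the next four values of $(D,G)$ are therefore, up to $O(\zeta^3)$,

$$(G+X,\,-D-X),\qquad(-D-2X,\,-G),\qquad(-G+X,\,D+X),\qquad(D,\,G).$$

The four first components sum to zero, and they are the increments of $t$.

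Hence there is a constant $K_2$ such that four steps from a state in the box change each of $t,D,G$ by at most $K_2\zeta^3$, and change $\log\beta$ by at most $K_2\zeta^2$. For small $\zeta$, each of these steps starts with $|D|\ge\zeta/4$ and $\beta\ge\beta_0/4$. By (25), each has $|h'/h|\ge\beta_0\zeta/32$.

Fix a sufficiently small $\zeta_0>0$ with $K_2\zeta_0^2\le1/2$. Given $k$, put $\zeta=\zeta_0/\sqrt k$, and start from $t_0=0$ and $D_0=G_0=\zeta$. Since $kK_2\zeta^2\le1/2$, induction shows that the state at time $4j$ satisfies (27) for all $j\le k$. Therefore

$$|h_{j+1}/h_j|\ge\frac{\beta_0\zeta_0}{32\sqrt k}\qquad(0\le j<k).$$

As $f_j$ is comparable to $|h_j|$, each ratio $f_{j+1}/f_j$ with $j<k$ is at least $ca/\sqrt k$. This proves (i).

(ii) Let $\chi=-1$, and put

$$y=-t,\qquad w=\frac{D+G}{y^3},\qquad w_*=1-\nu^2,\qquad\mathcal I=[w_*/2,\,2w_*].$$

Consider states with

$$0<y\le\zeta_0,\qquad D,G>0,\qquad w\in\mathcal I,\qquad0<\beta\le\tfrac12, \tag{28}$$

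where $\zeta_0$ is small. Then $D,G=O(y^3)$, and Lemma 7 gives

$$D'=G\big(1+O(y^3)\big),\qquad G'=D\big(1-3w_*y^2+O(y^3)\big),\qquad y'=y-D'. \tag{29}$$

Denote the state after two steps by double primes. A second application of Lemma 7 shows that both $D''/D$ and $G''/G$ equal $1-3w_*y^2+O(y^3)$, and that

$$y''=y\big(1-wy^2+O(y^4)\big),\qquad\beta''=\beta\big(1+O(y^4)\big). \tag{30}$$

Consequently,

$$w''=w\big(1+3(w-w_*)y^2+O(y^3)\big),\qquad\frac{D''}{G''}=\frac DG\big(1+O(y^3)\big). \tag{31}$$

Start from $y_0=\zeta_0$ and $D_0=G_0=w_0\zeta_0^3/2$, where $w_0\in\mathcal I$ is a free parameter. For small $\zeta_0$, (30) gives $0<y''\le y-w_*y^3/4$. So, while (28) holds at the even times, the sum of $y^3$ over those times is at most $4\zeta_0/w_*$. By (30) and (31), if $\zeta_0$ is small enough, both $\beta/\beta_0$ and $D/G$ lie in $[1/2,2]$ at those times and at the next even time. Thus $w\in\mathcal I$ is the only condition in (28) that can fail first.

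We choose $w_0$ so that it never fails. Let $\mathcal I_0=\mathcal I$. Suppose that $\mathcal I_j$ is a compact interval of parameters for which $w_0,w_2,\dots,w_{2j}\in\mathcal I$, and that $w_{2j}$ maps $\mathcal I_j$ onto $\mathcal I$. The function $w_{2j+2}$ is continuous on $\mathcal I_j$. By (31), for small $\zeta_0$, it is below $w_*/2$ where $w_{2j}=w_*/2$, and above $2w_*$ where $w_{2j}=2w_*$. Hence it maps some compact subinterval $\mathcal I_{j+1}\subset\mathcal I_j$ exactly onto $\mathcal I$. Take $w_0\in\bigcap_j\mathcal I_j$.

For this run, (30) gives

$$y_{2j+2}^{-2}-y_{2j}^{-2}=2w_{2j}+O(y_{2j}^2),$$

which lies between two positive constants. So $y_{2j}$ is comparable to $(j+1)^{-1/2}$. Both $D_{2j}$ and $G_{2j}$ are comparable to $y_{2j}^3$. By (29), $D_k$ is then comparable to $(k+1)^{-3/2}$ for all $k$. Since $\beta_k$ is comparable to $a$, the last formula in (25) proves (ii). □

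**Remark 2.** For linear $F$, the undamped update (2) coincides with Schubert's update. Theorem 3 therefore also holds for Schubert's method with unit steps.

**Remark 3.** In [7] the pattern is the exact set of entries of $F'$ that do not vanish identically, whereas $A_{\pm1}$ may have additional zeros. This does not affect the result. Replace $F_i(x)$ by $(Ax)_i+\sum_{j\in P_i}\phi(x_j)$, where $\phi\not\equiv0$ is smooth, has compact support away from $0$, and has a sufficiently small derivative. The new map has exactly the prescribed pattern and satisfies the assumptions of [7]. The runs above are unchanged when $|h_0|$ is small.

**Corollary 1.** *Suppose that $V$ contains a nonsingular matrix, and consider the infinite undamped runs of Algorithm 1 on maps satisfying Assumption 1. All of them have R-order greater than one if and only if the pattern is block complete.*

*For a fixed run, let $k(\varepsilon)$ be the first $k$ with $f_k\le\varepsilon f_0$, and let $\varepsilon\to0$. If the pattern is block complete with blocks of size at most $p$, then*

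$$k(\varepsilon)\le2p\log_2\log(1/\varepsilon)+O(1).$$

*Otherwise, every run satisfies*

$$k(\varepsilon)=O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),$$

*and some run on a linear system attains this order.*

**Proof.** The upper bounds follow from Theorems 2 and 1. The run in Theorem 3(ii) has $\log(f_0/f_k)=\frac32k\log k+O(k)$. It therefore has R-order one and attains the last bound. □

## 5. Conclusions

The global superlinear convergence theorem of Cao and Han holds with the explicit rate $(C/\sqrt k)^k$ from the first iteration, and the sparsity pattern decides whether this rate can be improved. For block complete patterns, eventually undamped runs converge doubly exponentially, with an order bounded below in terms of the largest block. For all other patterns that admit a nonsingular matrix, the rate is sharp up to the value of $C$, and R-order one occurs even on linear systems.

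We do not claim that the order $2^{1/(2p)}$ or the constant $C$ is optimal. In particular, $C$ grows exponentially with $L^2\bar f/(\sigma\mu^2)$. The starting data in Theorem 3(i) depend on $k$. For a single infinite run we obtain $k^{-(3/2+o(1))k}$, and we leave open whether the constant $3/2$ can be lowered to $1/2$.

## Appendix A

For the $3\times3$ tridiagonal pattern, let the first and third rows play the roles of rows 1 and 2 in Section 4. Lemma 6 holds with

$$A'=(2,-3,2),\qquad Zz=\tfrac1{25}(3z_1+5z_2,\ 4z_1,\ 3z_1-5z_2)^T,\qquad\nu=\tfrac35.$$

The matrices of Theorem 3 are then

$$A_1=\begin{pmatrix}3&4&0\\2&-3&2\\0&4&3\end{pmatrix},\qquad A_{-1}=\begin{pmatrix}-3&17/2&0\\2&-3&2\\0&17/2&-3\end{pmatrix}.$$
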